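# On the Exchange Rate Between Switches and Regret for Lai's Upper Confidence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times an upper confidence bound rule changes arms per unit of regret. For the index of Lai (1987) and the index with a constant level of exploration, we determine to first order the number of switches between every two arms. The noise may be Gaussian or have any other symmetric log-concave density. When the gaps are small but detectable within the horizon $T$, the number of switches is proportional to the regret measured in units of the noise level. With two arms the factor is $4(\mathbb E\sqrt H)^2$, where $H$ is the ladder height of the standardized noise, and it always lies between 2.22 and 2.52. With any number of arms the factor lies between $\sqrt2$ and the two-armed value, and both bounds are sharp. When the gaps are of order $T^{-1/2}$, the number of switches of Lai's rule, divided by $\sqrt T$, converges to a nondegenerate Brownian functional.

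## 1. Introduction

In the $K$-armed bandit problem, an agent chooses an arm $\phi_t$ at each time $t\le T$ and observes a reward from that arm. Since Lai and Robbins (1985), allocation rules have been compared mainly through their regret, which depends only on the final sample sizes. The order of the samples also matters when a change of treatment, machine or price has a cost of its own. We show that for two classical rules the number of such changes is tied to the regret by an explicit constant.

### 1.1 Two fixed-horizon indices

An upper confidence bound (UCB) rule samples each arm once and afterwards samples the arm with the largest index. The index of an arm with $n$ observations is its sample mean plus a bonus $c_n$. With $T'=T-K$ and $\log_+x=\max(1,\log x)$, we consider

$$\text{(C)}\quad c_n=\frac{b}{\sqrt n},\ \ b=b_T,\qquad\qquad \text{(L)}\quad c_n=\sqrt{\frac{2\log_+(T'/n)}{n}}.$$

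Rule (L) is an instance of the rule of Lai (1987). For Gaussian rewards, Ren and Zhang (2024) bounded the regret of both rules with the Lai–Robbins leading constant. Their argument conditions on the smallest value taken by the index of the best arm. We use all the successive minima of all the indices, which determine the entire sequence of allocations.

### 1.2 Earlier work

Switching costs have usually been handled by changing the rule so that it samples in blocks (Agrawal, Hegde and Teneketzis, 1988; Brezzi and Lai, 2002; Simchi-Levi and Xu, 2019). For an unmodified rule, a regret analysis bounds the number of switches by twice the number of inferior samples. For an arm with gap $\Delta$ this bound has order $\Delta^{-2}\log T$.

Precise descriptions of UCB rules have concentrated on sample sizes. Kalvit and Zeevi (2021) and Han, Khamaru and Zhang (2024) obtained deterministic approximations to them, and equation (3) below is taken from the latter paper. Kuang and Wager (2024) studied diffusion limits of bandit experiments with gaps of order $T^{-1/2}$. Closest to our question is Boone (2023). For anytime indices and two Bernoulli arms with fixed means, he showed that inferior samples come in bursts, and he related a burst to a random walk. We know of no earlier first-order formula for the number of switches of (C) or (L).

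Three ideas in our proofs are classical. The description of an index rule by running minima comes from the theory of the Gittins index (Mandelbaum, 1986; Weber, 1992). The local replacement of a curved boundary by its tangent is the principle of nonlinear renewal theory (Lai and Siegmund, 1977; Woodroofe, 1982). Superpositions of renewal processes go back to Cox and Smith (1954).

### 1.3 Our contributions

Let $S_T$ be the number of switches, $\widehat R_T$ the sum of the gaps of the arms sampled after initialization, and $\sigma$ the standard deviation of the noise. For two arms with a small but detectable gap, we prove that both rules satisfy

$$\frac{\sigma S_T}{\widehat R_T}\ \to\ 4\big(\mathbb E\sqrt H\big)^2\quad\text{in probability}.$$

The limit does not depend on the gap or on the level of exploration. For any number of arms we compute the corresponding ratio and show that it lies between $\sqrt2$ and this constant. In the Gaussian model the same holds for the ratio of expectations.

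These results follow from a limit theorem for the whole matrix of switch counts. It allows unequal variances, ties for the best arm, and gaps of different orders of magnitude. The limit is deterministic except for Lai's rule with gaps of order $T^{-1/2}$ or smaller, where we identify its distribution.

### 1.4 Organization

Section 2 states the results, and Section 3 proves them. Section 4 contains the lemmas used in the proofs.

## 2. Main results

### 2.1 Problem setting

The number of arms $K\ge2$ is fixed. The $n$-th reward of arm $a$ is $\mu_a+\varepsilon_{a,n}$, where $\varepsilon_{a,n}=\sigma_aZ_{a,n}$ and $\sigma_a>0$ is fixed. The $Z_{a,n}$ are independent copies of a variable $Z$ with unit variance and a symmetric log-concave density.

The means $\mu_1\ge\dots\ge\mu_K$ may depend on $T$. Put $\Delta_a=\mu_1-\mu_a$, and assume that $\Delta_2$ stays bounded. For rule (C) we assume $\log T\le b^2=o(T)$. For rule (L) we define $b^2=2\log_+(T\Delta_2^2)$. We call the best arm *separated* if $T\Delta_2^2/b^2\to\infty$. For (L) this simply means $T\Delta_2^2\to\infty$.

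Let $U_a(n)=\mu_a+\bar\varepsilon_{a,n}+c_n$ be the index after $n$ observations, and let $n_{a,t}$ be the sample size at time $t$. Thus $\phi_t=\arg\max_aU_a(n_{a,t-1})$ for $t>K$. For $i\ne j$ define

$$S^{ij}_T=\#\{K<t<T:\phi_t=i,\ \phi_{t+1}=j\},\qquad S_T=\sum_{i\ne j}S_T^{ij}.$$

Let $\widehat R_T=\sum_a\Delta_a(n_{a,T}-1)$. The regret is $R_T=\mathbb E\widehat R_T$. Some statements about expectations use the following condition.

**(G)** The noise is Gaussian, $\sigma_a\le1$ for all $a$, and in the case of rule (C), $Te^{-b^2/2}=o(b^5)$.

This is the model of Ren and Zhang (2024) with nominal noise level one. It covers both of the constant levels they propose.

For $\theta\ge0$, let $H_\theta$ be the first positive value of the random walk $X_k=Z_1+\dots+Z_k+k\theta$, and put

$$G_\theta(u)=\frac{\mathbb E(H_\theta-u)_+}{\mathbb EH_\theta},\qquad u\ge0.$$

We write $H=H_0$. By Spitzer (1960), $\mathbb EH=1/\sqrt2$ for every continuous symmetric step distribution with unit variance.

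For $\nu,\theta\in[0,\infty)^K$, let $F_a(u)=G_{\theta_a/\sigma_a}(\nu_au/\sigma_a)$ and $f_a=-F_a'$, and define

$$\rho_{ij}(\nu,\theta)=\int_0^\infty f_i(u)f_j(u)\prod_{a\ne i,j}F_a(u)\,du. \tag{1}$$

If $\nu_a=0$, then $F_a\equiv1$ and $\theta_a$ plays no role.

### 2.2 The number of switches

With operations on the vector $\Delta$ taken coordinatewise, let

$$s_T^{ij}=b^2\int_{\lambda_T}^\infty\rho_{ij}\Big(\frac1{(\lambda+\Delta)^{2}},\frac{\lambda+\Delta}2\Big)\,d\lambda,\qquad s_T=\sum_{i\ne j}s_T^{ij}, \tag{2}$$

where $\lambda_T>0$ solves

$$\sum_{a=1}^K\frac{b^2}{(\lambda_T+\Delta_a)^2}=T. \tag{3}$$

**Theorem 1.** *Consider rule (C) with arbitrary gaps, or rule (L) with a separated best arm. Then for all $i\ne j$,*

$$\frac{S_T^{ij}-s_T^{ij}}{s_T}\to0\quad\text{in probability}.$$

*Under (G) the convergence holds in $L^1$, so that $\mathbb ES_T/s_T\to1$. If the best arm is separated, $\lambda_T$ may be replaced by $0$ in (2).*

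**Remark 2.** The theorem gives the first-order cost under any fixed matrix of positive switching fees. Since $\rho_{ij}=\rho_{ji}$, it also shows that to first order the rule has no net circulation around any cycle of arms.

### 2.3 The exchange rate between switches and regret

Let $\rho_0(\nu)$ denote $\sum_{i\ne j}\rho_{ij}(\nu,0)$ computed with all $\sigma_a=1$. For $\Delta_2>0$ define

$$\Gamma(\Delta)=\frac{\int_0^\infty\rho_0\big((\lambda+\Delta)^{-2}\big)\,d\lambda}{\sum_{a\ge2}1/\Delta_a},\qquad \Gamma^*=4\big(\mathbb E\sqrt H\big)^2 .$$

The function $\Gamma$ depends on the gaps only through their ratios.

**Theorem 3.** *Suppose that $\sigma_a=\sigma$ for all $a$, that the best arm is separated, and that $\Delta_2\to0$. Then both rules satisfy*

$$\frac{\sigma S_T}{\widehat R_T}-\Gamma(\Delta)\to0\quad\text{in probability},$$

*and under (G) also $\sigma\,\mathbb ES_T/R_T-\Gamma(\Delta)\to0$. For every $K$ and all gaps,*

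$$\sqrt2\le\Gamma(\Delta)\le\Gamma^*. \tag{4}$$

*The upper bound is an equality for $K=2$. If $\Delta_2=\dots=\Delta_K$, then $\Gamma(\Delta)\le\sqrt2\,(1+2/\sqrt{K-1})$, so the lower bound is also sharp. Finally,*

$$2.22<\frac{\pi}{\sqrt2}\le\Gamma^*\le\frac{16\sqrt2}{9}<2.52, \tag{5}$$

*and $\Gamma^*=\pi/\sqrt2$ for Laplace noise.*

**Remark 4.** In this regime a fee of $\chi\sigma$ per switch multiplies the loss by $1+\chi\Gamma(\Delta)+o_P(1)$. With two arms, $\sigma S_T/\Gamma^*$ is a ratio-consistent estimator of $\widehat R_T$. It uses neither the rewards nor the level of exploration.

### 2.4 Lai's UCB without separation

Along subsequences, the only remaining case is rule (L) with $\sqrt T\Delta_a\to d_a\in[0,\infty]$ and $d_2<\infty$. Let $W_1,\dots,W_K$ be independent standard Brownian motions, and put

$$v_a(s)=\frac{\sigma_aW_a(s)}s+\sqrt{\frac{2\log_+(1/s)}s}. \tag{6}$$

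Let $\nu_a(x)=\inf\{s>0:v_a(s)<x+d_a\}$ and $\Lambda=\inf\{x:\sum_a\nu_a(x)<1\}$.

**Theorem 5.** *In this case, jointly in $i\ne j$,*

$$\frac{S_T^{ij}}{\sqrt T}\ \Rightarrow\ \Xi_{ij}=\int_\Lambda^\infty\rho_{ij}(\nu(x),0)\,dx,$$

*and the means converge to $\mathbb E\,\Xi_{ij}<\infty$. The variable $\Xi=\sum_{i\ne j}\Xi_{ij}$ is almost surely positive and is not constant.*

## 3. Proofs of the main results

We take $\mu_1=0$. Constants $C$ depend only on $K$, the $\sigma_a$ and the law of $Z$.

Call $n$ a *record time* of arm $a$, and $U_a(n)$ a *record value*, if $U_a(n)<U_a(k)$ for all $1\le k<n$. Let $J_a(n)$ be the number of record times smaller than $n$, and put

$$N_a(\lambda)=\inf\{n\ge1:U_a(n)<\lambda\},\qquad t(\lambda)=\sum_aN_a(\lambda).$$

By Lemma 7, the rule works through the record values of all arms in decreasing order, and each switch has a record value attached to it as its *level*. Let $S^{ij}(B)$ count the switches in $S_T^{ij}$ whose level is in $B$.

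We regard $c_n$ as a function of real $n>0$ and put $\psi(n)=nc_n$ and $\psi(0)=0$. For both rules $c_n$ is decreasing and $0\le\psi'(n)\le c_n/2$.

### 3.1 A common scaling limit

It suffices to prove each limit statement along a further subsequence of any given subsequence. We may therefore assume one of three cases. Each has a scale $m$ for sample sizes and a scale $\delta=b/\sqrt m$ for levels.

* **Case I:** either rule, with a separated best arm. Take $m=b^2/\Delta_2^2$, so that $\delta=\Delta_2$.
* **Case II:** rule (C), with $T\Delta_2^2/b^2$ bounded. Take $m=T$.
* **Case III:** rule (L), with $T\Delta_2^2$ bounded. Take $m=T$ and redefine $b=1$.

In each case $m\to\infty$ and $m\delta\to\infty$. Also $T/m\to\kappa$, where $\kappa=\infty$ in Case I and $\kappa=1$ otherwise. We may assume $\delta\to\delta_0<\infty$ and $\Delta_a/\delta\to d_a\in[0,\infty]$. Then $d_1=0$ and $d_2<\infty$, and $\delta_0=0$ outside Case I. Call arm $a$ *near* if $d_a<\infty$ and *far* otherwise.

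**The rescaled indices.** Let $W_{a,T}$ be the polygonal process with $W_{a,T}(n/m)=m^{-1/2}\sum_{k\le n}Z_{a,k}$, and let $\beta_T(s)=\sqrt{ms}\,c_{ms}/b$. At the grid points $s=n/m$,

$$\frac{U_a(n)+\Delta_a}\delta=v_{a,T}(s):=\frac{\sigma_aW_{a,T}(s)}{bs}+\frac{\beta_T(s)}{\sqrt s}.$$

For (C) we have $\beta_T\equiv1$. For (L) in Case I we have $2\log(T'/m)\sim b^2$, so $\beta_T\to1$ locally uniformly. In all cases, for large $T$,

$$\beta_T^2(s)\le C\log_+(1/s)\ \ (s>0),\qquad \beta_T(s)\ge\max\Big\{\frac12,\frac{\sqrt{\log(1/s)}}b\Big\}\ \ \Big(\frac1m\le s\le\frac14\Big). \tag{7}$$

Let $Q_T$ be the supremum of $|W_{a,T}(s)|\,s^{-1/2}(1+|\log s|)^{-1/3}$ over all arms and positive grid points. Doob's inequality on the blocks $e^{k-1}<s\le e^k$ gives

$$\mathbb EQ_T^4\le C\sum_{k\in\mathbb Z}(1+|k|)^{-4/3}<\infty.$$

By the theorems of Donsker and Skorokhod, we may assume that almost surely $Q_T$ is bounded and $W_{a,T}\to W_a$ locally uniformly.

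It follows that $v_{a,T}\to v_a$ locally uniformly on $(0,\infty)$. Here $v_a(s)=s^{-1/2}$ in Cases I and II, and $v_a$ is given by (6) in Case III. By (7) and the boundedness of $Q_T$, there is also a random $s_0>0$ such that $v_{a,T}(s)\ge1/(4\sqrt s)$ at all grid points $s\le s_0$ when $T$ is large.

In all three cases define

$$\nu_a(x)=\inf\{s>0:v_a(s)<x+d_a\},\qquad\Lambda=\inf\Big\{x:\sum_a\nu_a(x)<\kappa\Big\}.$$

Then $\nu_a>0$ for near arms, $\nu_a\equiv0$ for far arms, and $\Lambda$ is finite. In Cases I and II, $\nu_a(x)=(x+d_a)_+^{-2}$. In Case I, $\Lambda=0$.

The convergence of $v_{a,T}$ and the bound near zero show that almost surely, whenever $x_T\to x$,

$$\nu_a(x+)\le\liminf\frac{N_a(\delta x_T)}m\le\limsup\frac{N_a(\delta x_T)}m\le\nu_a(x). \tag{8}$$

Moreover, for large $T$,

$$t(\delta x_T)<T\ \text{ if }x>\Lambda,\qquad t(\delta x_T)>T\ \text{ if }x<\Lambda. \tag{9}$$

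The first part follows from (8). So does the second in Cases II and III, because $\sum_a\nu_a$ is strictly decreasing where it is finite. In Case I, $v_{1,T}$ is eventually positive at grid points $s\le1$, and it is at least $-CQ_T/b\to0$ at grid points $s\ge1$. Hence $N_1(\delta x_T)=\infty$ eventually when $x<0$.

By (8), (9) and Lemma 7,

$$n_{a,T}/m\to d_a^{-2}\le1\quad\text{almost surely in Case I, for }a\ge2. \tag{10}$$

Thus in all cases the event $E_T=\{n_{a,T}\le2m\text{ for all }a\ge2\}$ has probability tending to one. Finally, Lemma 8(i) and (7) give

$$\|J_a(ms)\|_8\le Cm\delta\sqrt{s\log_+(1/s)},\qquad s>0. \tag{11}$$

**Proposition 6.** *Put $\theta_a(x)=\delta_0(x+d_a)/2$ for near arms. Then*

$$\frac{S_T^{ij}}{m\delta}\to\int_\Lambda^\infty\rho_{ij}(\nu(x),\theta(x))\,dx\quad\text{in probability}.$$

*The convergence holds in $L^1$ if $\mathbb En_{a,T}=O(m)$ for all $a\ge2$.*

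*Proof.* For $\ell\ge1$ define

$$B_T(x)=[\delta x-\ell/m,\ \delta x),\qquad Y_T(x)=\frac{S^{ij}(B_T(x))}\ell,\qquad y(x)=\rho_{ij}(\nu(x),\theta(x))\,I\{x>\Lambda\}.$$

Each switch is counted for an interval of $x$ of length $\ell/(m\delta)$. Therefore, for every $\ell$,

$$\frac{S_T^{ij}}{m\delta}=\int_{-\infty}^\infty Y_T(x)\,dx. \tag{12}$$

*Step 1: one window.* By Fubini's theorem, almost every $x$ is almost surely different from $\Lambda$ and a continuity point of every $\nu_a$. Fix such an $x$ and write $N_a=N_a(\delta x)$. Then $N_a/m\to\nu_a(x)$, and up to a null set $\{x>\Lambda\}=\{\sum_a\nu_a(x)<\kappa\}$.

For near arms put

$$O_a=N_a\{\delta x-U_a(N_a)\},\qquad \xi_{a,k}=-\varepsilon_{a,N_a+k}.$$

If $N_a=\infty$, set $O_a=0$ and use fresh copies of the noise for the $\xi_{a,k}$. The $O_a$ are tight by Lemma 8(iii). By the strong Markov property, the $\xi_{a,k}$ are independent, distributed as $\sigma_aZ$, and independent of all the $N_a$ and $O_a$.

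For $k\ge0$ and $N_a<\infty$,

$$m\{\delta x-U_a(N_a+k)\}=\frac m{N_a+k}\Big\{O_a+\sum_{r\le k}\xi_{a,r}+k(\delta x+\Delta_a)-\psi(N_a+k)+\psi(N_a)\Big\}. \tag{13}$$

On $\{x>\Lambda\}$, the sum of the last three terms in braces tends to $k\theta_a(x)$. Indeed, if $\delta_0=0$, then $\delta x+\Delta_a$ and $c_{N_a}$ both tend to zero. In Case I they both tend to $\delta_0(x+d_a)$, and $\psi'(n)\sim c_n/2$ for $n\asymp m$.

Along any subsequence on which $(N/m,O,\xi)$ converges in law, the sequences (13) therefore converge jointly, on $\{x>\Lambda\}$, to

$$\nu_a(x)^{-1}\Big\{O_a+\sum_{r\le k}\xi_{a,r}+k\theta_a(x)\Big\},\qquad k\ge0. \tag{14}$$

In the limit $\xi$ is independent of $(\nu(x),O)$. The successive maxima of (14) form a renewal process with delay $O_a/\nu_a$ and spacings distributed as $\sigma_aH_{\theta_a/\sigma_a}/\nu_a$.

List the record values in $B_T(x)$ in decreasing order, omitting those of far arms and the values $U_a(N_a)$. Let $\Pi_T(x)$ count the entries from arm $i$ that are immediately followed by an entry from arm $j$.

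Almost surely, each walk (14) exceeds $\ell$ after finitely many steps and never repeats a value. Its values at steps $k\ge1$ also differ from $\ell$ and from the values of the other walks. By the continuous mapping theorem, $\Pi_T(x)$ converges in law, jointly with $\nu(x)$, to the count $\Pi_\ell$ of Lemma 10 with delays $O_a/\nu_a$. Consequently, for every $M$,

$$\limsup_T\mathbb E\Big[\Big|\frac{\Pi_T(x)}\ell-y(x)\Big|\wedge1;\ x>\Lambda\Big]\le\sup_T\mathbb P\{\max_aO_a>M\}+\mathbb E[e_{\ell,M};\,x>\Lambda].$$

Here $e_{\ell,M}\le1$ is the supremum in Lemma 10 for the parameters $(\nu(x),\theta(x))$ and delays $z_a\le M/\nu_a(x)$. Letting $\ell\to\infty$ and then $M\to\infty$ shows that the left side tends to zero as $\ell\to\infty$.

*Step 2: a bounded range of levels.* Let $V_T(x)$ be the number of record values of far arms in $B_T(x)$. Deleting one entry of a list changes the number of adjacent pairs $(i,j)$ by at most one. By Lemma 7 and (9), for $x\ne\Lambda$ and large $T$,

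$$\big|\ell Y_T(x)-\Pi_T(x)I\{x>\Lambda\}\big|\le1+K+V_T(x).$$

For fixed $A$ and $\ell$, (8) and (11) give

$$\frac1\ell\int_{-A}^AV_T(x)\,dx\le\frac1{m\delta}\sum_{a\text{ far}}J_a\big(N_a(-(A+1)\delta)\big)\to0\quad\text{in probability}.$$

Together with Step 1 and bounded convergence, this yields

$$\lim_{\ell\to\infty}\limsup_T\int_{-A}^A\mathbb E\big[|Y_T(x)-y(x)|\wedge1\big]\,dx=0.$$

One of $i,j$ is an arm $a\ge2$. Applying Lemmas 7(iii) and 8(ii) to this arm gives $\mathbb E[Y_T(x)^2;E_T]\le C$, uniformly in $x$, $\ell$ and $T$. By Lemma 9 we also have $y\le C$, since $\nu_a(x)\le1$ for $x>\Lambda$. The truncation can therefore be removed:

$$\lim_{\ell\to\infty}\limsup_T\mathbb E\Big[\int_{-A}^A|Y_T(x)-y(x)|\,dx;\ E_T\Big]=0. \tag{15}$$

*Step 3: the remaining levels.* On $\{\Lambda>-A\}$, both $Y_T$ and $y$ vanish on $(-\infty,-A]$ for large $T$. At the other end, for large $T$,

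$$\int_A^\infty Y_T(x)\,dx\le\frac{1+J_i\big(N_i((A-1)\delta)\big)}{m\delta}.$$

Since $\nu_i(A-1)\to0$ as $A\to\infty$, (8) and (11) show that this tends to zero in probability when first $T\to\infty$ and then $A\to\infty$.

The function $y$ is integrable, because $y\le C(\nu_i\wedge1)$ and

$$\int_0^\infty(\nu_i(x)\wedge1)\,dx\le\int_0^1v_i(s)_+\,ds<\infty.$$

These facts, (12) and (15) prove convergence in probability.

*Step 4: uniform integrability.* By (11), the variable

$$J_a^*=\sup_{k\ge0}\frac{J_a(2^km)}{2^{3k/4}m\delta}$$

is bounded in $L^8$. For an arm $a\ge2$ among $i,j$, Lemma 7(iii) gives

$$\frac{S_T^{ij}-1}{m\delta}\le\frac{J_a(n_{a,T})}{m\delta}\le J_a^*\Big(1+\frac{2n_{a,T}}m\Big)^{3/4}.$$

If $\mathbb En_{a,T}=O(m)$, Hölder's inequality bounds the right side in $L^{8/7}$. ∎

### 3.2 Proof of Theorem 1

We are in Case I or II. Substituting $\lambda=\delta x$ in (2) and using the homogeneity in Lemma 9,

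$$\frac{s_T^{ij}}{m\delta}=\int_{\lambda_T/\delta}^\infty\rho_{ij}\Big(\frac1{(x+\Delta/\delta)^2},\frac{\delta x+\Delta}2\Big)\,dx .$$

By (3), $\lambda_T/\delta\to\Lambda$. The integrand is at most $C(x+\Delta_2/\delta)^{-2}$. In Case I we have $\Delta_2/\delta=1$, and in Case II we have $\lambda_T/\delta\ge1$.

Lemma 9 and dominated convergence show that $s_T^{ij}/(m\delta)$ tends to the limit in Proposition 6. In Case I the same is true with $\lambda_T$ replaced by $0$. The limit is positive for $(i,j)=(1,2)$, so $s_T\asymp m\delta$. This proves convergence in probability.

The condition $\mathbb En_{a,T}=O(m)$ is trivial in Case II. In Case I we use Theorems 1 and 6 of Ren and Zhang (2024). For Gaussian noise with $\sigma_a\le1$ they give, respectively,

$$R_T\le\sum_{a\ge2}\frac{b^2+1+\eta}{\Delta_a}\ \ \text{for (C)},\qquad R_T\le\sum_{a\ge2}\frac{2\log_+(T'\Delta_a^2)+16}{\Delta_a}\ \ \text{for (L)},$$

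where

$$\eta=4T'\,\mathbb E(Z-b)_+^2+3(b^2+1)\,\mathbb P\Big\{\max_{n\le T'}\frac{Z_1+\dots+Z_n}{\sqrt n}\ge b\Big\}.$$

Under (G) we have $\eta=o(b^2)$, by the bound $\mathbb E(Z-b)_+^2\le b^{-3}e^{-b^2/2}$ and the law of the iterated logarithm. For (L), we use $2\log_+(T'\Delta_a^2)\le b^2+4\log(\Delta_a/\Delta_2)$ and the boundedness of $(\log r)/r$ for $r\ge1$. For both rules it follows that

$$\limsup\frac{R_T}{m\delta}\le\sum_{a\ge2}\frac1{d_a}. \tag{16}$$

Hence $\mathbb En_{a,T}\le1+R_T/\delta=O(m)$ for $a\ge2$, and Proposition 6 gives convergence in $L^1$. ∎

### 3.3 Proof of Theorem 3

We are in Case I with $\delta_0=0$. We first show that

$$\frac{\widehat R_T}{m\delta}\to\sum_{a\ge2}\frac1{d_a}\quad\text{in probability}. \tag{17}$$

Near arms are covered by (10). Let $a$ be far, so that $r=\Delta_a/\delta\to\infty$. By (9), eventually $n_{a,T}\le N_a(-\delta/2)$. Then each $n<n_{a,T}$ satisfies $c_n\ge\Delta_a/4$ or $\bar\varepsilon_{a,n}\ge\Delta_a/4$.

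By (7), at most $Cmr^{-3/2}$ values of $n$ satisfy the first inequality. The expected number satisfying the second is at most $\sum_n\min\{1,C(n\Delta_a^2)^{-2}\}\le C/\Delta_a^2$. Thus

$$\frac{\Delta_a(n_{a,T}-1)}{m\delta}=O_P\big(r^{-1/2}+b^{-2}\big),$$

which proves (17). Under (G), Fatou's lemma and (16) show that $R_T/(m\delta)$ has the same limit.

Proposition 6 gives

$$\frac{\sigma S_T}{m\delta}\to\int_0^\infty\rho_0\big((x+d)^{-2}\big)\,dx$$

in probability, and in $L^1$ under (G). By Lemma 9 and dominated convergence, $\Gamma(\Delta)=\Gamma(\Delta/\delta)$ tends to the ratio of this integral to $\sum_{a\ge2}1/d_a$. This proves both limit statements.

Next we evaluate the two-armed integral. For $p,q>0$ let

$$\mathcal I(p,q)=\int_0^\infty\min\Big\{\frac p{x^2},\frac q{(x+1)^2}\Big\}\,dx.$$

If $p\ge q$, then $\mathcal I(p,q)=q$. If $p<q$, splitting the integral where $x/(x+1)=\sqrt{p/q}$ gives $\mathcal I(p,q)=2\sqrt{pq}-p$. Hence $\mathcal I(p,q)+\mathcal I(q,p)=2\sqrt{pq}$. With $H'$ an independent copy of $H$, we obtain

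$$\int_0^\infty4\,\mathbb E\min\Big\{\frac H{\lambda^2},\frac{H'}{(\lambda+\Delta_a)^2}\Big\}\,d\lambda=\frac{4\,\mathbb E\sqrt{HH'}}{\Delta_a}=\frac{\Gamma^*}{\Delta_a}.$$

Integrating the inequalities of Lemma 11 with $\nu=(\lambda+\Delta)^{-2}$ proves (4), with equality on the right when $K=2$.

Now let $\Delta_2=\dots=\Delta_K=1$, and take $\theta=0$ and unit variances in (1). Then $\sum_{j\ne a}\rho_{aj}\le f_a(0)=\sqrt2\,\nu_a$ for every $a$. By symmetry, also $\sum_{j\ge2}\rho_{1j}\le\sqrt2\sum_{j\ge2}\nu_j$. Therefore

$$\rho_0\big((\lambda+\Delta)^{-2}\big)\le\frac{\sqrt2\,(K-1)}{(\lambda+1)^2}+\sqrt2\min\{\lambda^{-2},K-1\}.$$

Integration gives $\Gamma(\Delta)\le\sqrt2\,(1+2/\sqrt{K-1})$.

It remains to prove (5). By Lemma 11, $G_0$ is log-concave, so $G_0(u)\le e^{-\sqrt2u}$. This says that $H$ is smaller in the convex order than an exponential variable with the same mean. Hence $(\mathbb E\sqrt H)^2\ge(\pi/4)\,\mathbb EH$. For Laplace noise, $H$ is exponential by lack of memory, and equality holds.

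The density of $H$ is a mixture of the functions $u\mapsto p_Z(u+z)$ with $z\ge0$, where $p_Z$ is the density of $Z$. It is therefore nonincreasing. By Khinchin's representation of such densities, $H$ is distributed as the product of a uniform variable on $(0,1)$ and an independent variable $V\ge0$. Thus

$$(\mathbb E\sqrt H)^2=\tfrac49(\mathbb E\sqrt V)^2\le\tfrac49\,\mathbb EV=\tfrac89\,\mathbb EH.$$

Inserting $\mathbb EH=1/\sqrt2$ gives (5). ∎

### 3.4 Proof of Theorem 5

This is Case III, where $n_{a,T}\le m$. Proposition 6 gives the convergence in law and the convergence of means. Since arms 1 and 2 are near, $\Xi\ge\Xi_{12}>0$. To see that $\Xi$ is not constant, we show that it is arbitrarily small with positive probability.

Choose $A$ so that the event $\{\inf_{s\le1}v_1(s)>-A\}$ has positive probability. On this event $\Lambda\ge-A$. With $\underline v_a(s)=\inf_{r\le s}v_a(r)$, Lemma 9 gives

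$$\Xi\le C\sum_{a\ge2}\int_{-A}^\infty\nu_a(x)\,dx\le C\sum_{a\ge2}\int_0^\infty(\underline v_a(s)+A)_+\,ds .$$

Given $\epsilon>0$, choose $s_1$ so small that $\int_0^{s_1}(\underline v_a+A)_+\,ds<\epsilon$ with positive probability. Given the path up to time $s_1$, the event $v_a(2s_1)<-A$ has positive probability. When both events occur, the integral over $(0,\infty)$ is less than $2\epsilon$, because $\underline v_a$ is nonincreasing. The arms are independent, so $\mathbb P\{\Xi\le2CK\epsilon\}>0$. ∎

## 4. Technical lemmas

The first lemma describes the sequence of allocations. Almost surely all the values $U_a(n)$ are distinct. For fixed $T$, each arm has finitely many records, because $U_a(n)\to\mu_a$ and, by the law of the iterated logarithm, $U_a(n)<\mu_a$ for some $n$. List the record values of all arms as $\lambda^{(1)}>\lambda^{(2)}>\cdots$, and let $a_k$ be the arm to which $\lambda^{(k)}$ belongs.

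**Lemma 7.** *After initialization the rule proceeds in stages. Stage $k$ samples arm $a_k$ until its index falls below $\lambda^{(k)}$, which may never happen. Assign the level $\lambda^{(k)}$ to a switch between stages $k$ and $k+1$.*

*(i) If $t(\lambda)\ge T$, then $n_{a,T}\le N_a(\lambda)$ for all $a$, and $S^{ij}((-\infty,\lambda))=0$.*

*(ii) If $t(\lambda)<T$, then $n_{a,T}\ge N_a(\lambda)$ for all $a$. In this case, for every interval $B\subset[\lambda,\infty)$, $S^{ij}(B)$ differs by at most one from the number of $k$ with $\lambda^{(k)},\lambda^{(k+1)}\in B$ and $(a_k,a_{k+1})=(i,j)$.*

*(iii) For every interval $B$ and each $a\in\{i,j\}$, $S^{ij}(B)$ is at most one plus the number of record times $n<n_{a,T}$ of arm $a$ with $U_a(n)\in B$.*

*Proof.* We claim that at the start of stage $k$, the index of each arm equals its largest record value not exceeding $\lambda^{(k)}$. This holds for $k=1$. If it holds for $k$, then arm $a_k$ has index $\lambda^{(k)}$, and all other indices are smaller. The other indices do not move while $a_k$ is sampled. So $a_k$ is sampled until it reaches its next record value, and the claim holds for $k+1$.

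It follows that the stages with $\lambda^{(k)}\ge\lambda$ occupy exactly the times $K<t\le t(\lambda)$. During these stages the sample size of arm $a$ is at most $N_a(\lambda)$, with equality at their end if $t(\lambda)<\infty$. This proves (i) and (ii).

For (iii), match a switch from $i$ to $j$ at level $\lambda^{(k)}$ with the record value $\lambda^{(k)}$ of arm $i$, or with the record value $\lambda^{(k+1)}$ of arm $j$. In either case the arm is sampled again after that record by time $T$. At most one $k$ has $\lambda^{(k)}\in B$ and $\lambda^{(k+1)}\notin B$. ∎

The next two lemmas use the following inequality. Since $u\mapsto\mathbb P\{Z>u\}$ is log-concave and $\mathbb P\{Z>0\}=1/2$,

$$\mathbb P\{Z>z+u\}\le2\,\mathbb P\{Z>z\}\,\mathbb P\{Z>u-\theta\}\qquad(u,\theta\ge0,\ z\ge-\theta). \tag{18}$$

**Lemma 8.** *Fix an arm and omit its subscript. For either rule and every real $n>0$, the following hold.*

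*(i) $\|J(n)\|_8\le C\psi(n)$.*

*(ii) For an interval $B$ of length $|B|$, the number of record times $k<n$ with $U(k)\in B$ has $L^2$ norm at most $C(1+n|B|)$.*

*(iii) With $N=N(\lambda)$ and $u\ge0$,*
$$\mathbb P\{N<\infty,\ N(\lambda-U(N))>u\}\le2\,\mathbb P\{\sigma Z>u-|\lambda-\mu|\}.$$

*Proof.* For every $\lambda$ and $k\ge0$,

$$(k+1)\{U(k+1)-\lambda\}=k\{U(k)-\lambda\}+\varepsilon_{k+1}-(\lambda-\mu)+\psi(k+1)-\psi(k), \tag{19}$$

where the first term on the right is zero for $k=0$.

(i) We may take $n$ to be an integer. Let $M_k=\min_{r\le k}U(r)$, $w_k=k\bar\varepsilon_k$ and $\zeta_k=|\bar\varepsilon_k|+c_k$, so that $M_k-\mu\le\zeta_k$. Define

$$D_1=0,\qquad D_{k+1}=(D_k+\varepsilon_{k+1}-\zeta_k)_+ .$$

Since $\psi$ is nondecreasing, (19) with $\lambda=M_k$ gives $k\{U(k)-M_k\}\ge D_k$ by induction. In particular $D_k=0$ at record times. With $I_k$ the indicator of a record time, it follows that

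$$D_{k+1}-D_k-\varepsilon_{k+1}+\zeta_k\ge I_k(-\varepsilon_{k+1})_+ .$$

Summing and using $D_n\le\max_{1\le k\le n}(w_n-w_k)$, we get

$$\sum_{k<n}I_k(-\varepsilon_{k+1})_+\le2\max_{k\le n}|w_k|+\sum_{k<n}\zeta_k.$$

The left side equals $\sigma J(n)\,\mathbb EZ_+$ plus a martingale, whose $L^8$ norm is at most $C\sqrt n$ by Burkholder's inequality. The inequalities of Doob and Minkowski now give

$$\|J(n)\|_8\le C\Big(\sqrt n+\sum_{k<n}c_k\Big).$$

For both rules, $\sqrt n\le C\psi(n)$ and $c_k^2\le c_n^2\,(n/k)\{1+\log(n/k)\}$ for $k\le n$. This proves (i).

(ii) Choose $\epsilon>0$ with $p=\mathbb P\{\sigma Z<-2\epsilon\}>0$. The probabilities $\mathbb P\{\bar\varepsilon_k<-\epsilon\}$ decay exponentially, so the total number of $k$ with $\bar\varepsilon_k<-\epsilon$ has bounded $L^2$ norm.

To count the other record times, split $B$ into at most $1+n|B|/\epsilon$ intervals of length at most $\epsilon/n$, again with $n$ an integer. Since $c_k$ decreases,

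$$(k+1)\{U(k+1)-U(k)\}\le\varepsilon_{k+1}-\bar\varepsilon_k.$$

Thus, at a record time $k<n$ with $\bar\varepsilon_k\ge-\epsilon$, the conditional probability of $U(k+1)<U(k)-\epsilon/n$ is at least $p$. When this happens, no later record value lies in the same small interval. The count in each small interval is therefore dominated by a geometric variable, and (ii) follows.

(iii) On $\{N>k\}$, (19) shows that $(k+1)\{\lambda-U(k+1)\}=-\varepsilon_{k+1}-z_k$, where $z_k\ge-|\lambda-\mu|$ is determined by the first $k$ observations. Apply (18) conditionally on these observations and sum over $k$. ∎

**Lemma 9.** *The function $\rho_{ij}$ is homogeneous of degree one in $\nu$, is positive when $\nu_i\nu_j>0$, and satisfies $\rho_{ij}\le C(\nu_i\wedge\nu_j)$. If $\nu^{(n)}\to\nu$, and $\theta_a^{(n)}\to\theta_a$ for every $a$ with $\nu_a>0$, then $\rho_{ij}(\nu^{(n)},\theta^{(n)})\to\rho_{ij}(\nu,\theta)$.*

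*Proof.* Homogeneity and positivity are immediate from (1). We have $-G_\theta'(u)=\mathbb P\{H_\theta>u\}/\mathbb EH_\theta$ and $\mathbb EH_\theta\ge\mathbb EZ_+$. Hence $f_a\le C\nu_a$. Since $\int f_a\le1$, the upper bound follows.

At each fixed $\theta\ge0$, the walk $X_k$ almost surely becomes positive and has no zero with $k\ge1$. So $H_\theta$ is almost surely continuous at that $\theta$. It has a density, and (18) gives $\mathbb P\{H_\theta>u\}\le2\,\mathbb P\{Z>u-\theta\}$. Therefore $G_\theta'(u)$ is continuous in $\theta$.

For an arm with $\nu_a>0$, the functions $f_a$ thus converge boundedly, and in $L^1$ by Scheffé's lemma. For an arm with $\nu_a=0$, we have $f_a\to0$ uniformly and $F_a\to1$ pointwise. The convergence of (1) follows. ∎

The next lemma explains formula (1). Fix $(\nu,\theta)$. For each arm with $\nu_a>0$, take a delay $z_a\ge0$ and place points labelled $a$ at $z_a+L_{a,1}+\dots+L_{a,k}$, $k\ge1$. The spacings are independent, and $L_{a,k}$ is distributed as $L_a=\sigma_aH_{\theta_a/\sigma_a}/\nu_a$. Let $\Pi_\ell(z)$ count the adjacent pairs of points in $[0,\ell]$ labelled $i$ and $j$, in that order.

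**Lemma 10.** *For every bounded set $\mathcal Z$ of delays,*

$$\lim_{\ell\to\infty}\ \sup_{z\in\mathcal Z}\ \mathbb E\big[|\Pi_\ell(z)/\ell-\rho_{ij}(\nu,\theta)|\wedge1\big]=0.$$

*Proof.* We may assume $\nu_i\nu_j>0$. A renewal process whose spacings have a density and a finite mean can be coupled with its stationary version so that the two coincide from an almost surely finite point on (Asmussen, 2003, Chapter VII). In particular, the stationary version is mixing.

Construct this coupling with zero delay, independently for each arm, and then translate both processes of arm $a$ by $z_a$. The translated stationary processes have a joint law that does not depend on $z$. The counts for the original and the stationary systems differ by at most the number of unmatched points in $[0,\infty)$. This number is bounded by a finite random variable that depends on neither $\ell$ nor $z\in\mathcal Z$.

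It therefore suffices to consider independent stationary processes. Their product is mixing and hence ergodic. By the ergodic theorem, $\Pi_\ell/\ell$ converges almost surely to the intensity of the points labelled $i$ whose successor is labelled $j$.

Points labelled $i$ have intensity $1/\mathbb EL_i$. Seen from such a point, the distances to the next point of each label are independent. That distance is distributed as $L_i$ for label $i$, and it has density $f_a$ for each other label $a$ that is present. The required intensity is thus

$$\frac1{\mathbb EL_i}\int_0^\infty\mathbb P\{L_i>u\}\,f_j(u)\prod_{a\ne i,j}F_a(u)\,du=\rho_{ij}(\nu,\theta).\qquad∎$$

The last lemma compares $K$ arms with two.

**Lemma 11.** *The function $G_0$ is log-concave. If $\nu_1\ge\nu_a>0$ for all $a$, then*

$$\sqrt2\sum_{a\ge2}\nu_a\le\rho_0(\nu)\le\sum_{a\ge2}4\,\mathbb E\min\{\nu_1H,\nu_aH'\},$$

*with equality on the right when $K=2$.*

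*Proof.* Let $\theta>0$. Decompose the walk at the time of $\min_{k\ge1}X_k$, and reverse the steps up to that time. This gives the classical identity (Woodroofe, 1982, Chapter 2)

$$\mathbb P\Big\{\min_{k\ge1}X_k>u\Big\}=\mathbb P\{H_\theta>u\}\,\mathbb P\Big\{\min_{k\ge1}X_k>0\Big\},\qquad u\ge0,$$

in which the last factor is positive.

By Prékopa (1973), integrating out some of the variables of a log-concave function leaves a log-concave function. Hence $u\mapsto\mathbb P\{X_1>u,\dots,X_n>u\}$ is log-concave. Letting $n\to\infty$ and then $\theta\downarrow0$ shows that $\mathbb P\{H>u\}$ is log-concave. Another application of Prékopa's theorem shows that $G_0$ is log-concave.

Thus $h=-G_0'/G_0$ is nondecreasing where $G_0>0$, and $h(0)=\sqrt2$. All the integrands in (1) vanish where $F_1=0$, so we work where $F_1>0$. There the functions $h_a(u)=f_a(u)/F_a(u)=\nu_ah(\nu_au)$ are nondecreasing and satisfy $\sqrt2\,\nu_a\le h_a\le h_1$.

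For the lower bound, put $F=\prod_aF_a$ and $\bar h=\sum_ah_a$, so that $\int F\bar h=1$. Then

$$\rho_0=\int F\Big(\bar h^2-\sum_ah_a^2\Big)\ge\int F\bar h\,(\bar h-h_1)\ge\sqrt2\sum_{a\ge2}\nu_a.$$

For the upper bound, put $P_a=\prod_{j\ne1,a}F_j$ and $p_a=-P_a'$. Grouping the terms (1) gives

$$\rho_0=\sum_{a\ge2}\Big\{2\int f_1f_aP_a+\int F_1f_a\,p_a\Big\}.$$

Since $h_a$ is nondecreasing and $h_a\le h_1$,

$$F_1(u)f_a(u)=h_a(u)\int_u^\infty F_1F_a\,(h_1+h_a)\le2\int_u^\infty f_1f_a .$$

Multiplying by $p_a(u)$ and integrating gives $\int F_1f_a\,p_a\le2\int f_1f_a(1-P_a)$. Therefore $\rho_0\le\sum_{a\ge2}2\int f_1f_a$, with equality for $K=2$. Finally,

$$2\int f_1f_a=4\nu_1\nu_a\,\mathbb E\min\{H/\nu_1,H'/\nu_a\}=4\,\mathbb E\min\{\nu_1H,\nu_aH'\}.\qquad∎$$

## 5. Conclusion

The switches of a fixed-horizon UCB rule are the changes of label in the merged list of the record values of its indices. Locally this list is a superposition of renewal processes, which gives the number of switches to first order. For small detectable gaps and a common noise level, both rules make between 1.41 and 2.52 switches per noise unit of regret. This holds for every number of arms and every symmetric log-concave noise distribution.

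Our proofs keep $K$ fixed and $\Delta_2$ bounded, and they use the fact that an index does not move while its arm is idle. They do not cover a growing number of arms, lattice rewards or anytime indices.
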